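# A SHORT CONVERGENCE PROOF FOR GAP FUNCTION DESCENT IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the global convergence theorem of Sadhu and Nahak for a gap function descent method in a Hilbert space. The operator is strongly monotone and Lipschitz continuous on bounded sets, the regularizer belongs to their class, and the Armijo parameter is smaller than the modulus of monotonicity. Two signs misprinted in their paper are taken as their proof uses them. One inequality, obtained by sliding a pair of points along a segment, yields both the decrease of the gap function and the convergence of the iterates. Neither the gap function nor the operator is differentiated, and the existence of a solution is proved along the way.

**Keywords:** Variational inequality, Regularized gap function, Armijo rule, Strong monotonicity, Strong convergence

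## 1. Introduction

Throughout, $S$ is a nonempty closed convex set in a real Hilbert space $H$. For $F:S\to H$, the variational inequality problem asks for a point $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in S. \tag{1}$$

One way to solve (1) is to minimize a gap function, that is, a nonnegative function on $S$ whose zeros are the solutions. Fukushima [2] did this in $\mathbb R^n$ with a quadratically regularized gap function. General regularizers, and the descent framework considered below, go back to Wu, Florian and Marcotte [3] and Zhu and Marcotte [4]. Infinite dimensional versions were studied in [5, 6]. Sadhu and Nahak [1, Theorem 7.2] proved strong convergence in a Hilbert space for a general regularizer and a strongly monotone $F$, with $F$ and $\nabla F$ Lipschitz continuous on bounded sets.

The proof in [1] computes the gradient of the gap function by a Danskin-type lemma. It shows that the search direction and this gradient are Lipschitz continuous on bounded sets, and then applies the descent lemma, an error bound and an existence theorem for (1). The recent analysis of Alshahrani [7, Lemma 5.3 and Theorem 5.5], for a quadratic regularizer in $\mathbb R^n$ and a related line search, follows the same route and quotes the gradient formula and the error bound. Differentiability of $F$ is known to be unnecessary for the quadratic regularizer in $\mathbb R^n$. There Konnov [8] works with Clarke's generalized gradient instead; see also [9, Section 5] and [10].

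The proof given here uses none of these tools. It compares values of the gap function directly, through the inequality of Lemma 4.1. Applied to an iterate and its auxiliary point, this inequality bounds the step sizes from below. Applied to two iterates, it shows that the sequence is bounded and Cauchy. We have not seen this argument elsewhere. It proves the theorem of [1], with the two signs corrected, and it does not need the separability of $H$, the hypotheses on $\nabla F$, or the Lipschitz condition on the gradient of the regularizer in its first variable.

Sections 2 and 3 fix the assumptions and notation. Section 4 contains the inequality and its two consequences, and Section 5 proves the theorem. Section 6, which the proof does not use, settles the points where the wording of [1] is ambiguous or misprinted.

## 2. Preliminaries

We write $\nabla_x\Omega$ and $\nabla_y\Omega$ for the gradients of a function $\Omega:S\times S\to\mathbb R$ in its first and second variables.

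**Assumption 2.1.** *$F$ is Lipschitz continuous on bounded subsets of $S$, and for some $\mu>0$,*
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in S.$$

**Assumption 2.2.** *The regularizer $\Omega$ is continuously differentiable, and $\nabla_y\Omega$ is Lipschitz continuous on bounded subsets of $S\times S$. There is $a>0$ such that, for all $x,y,w\in S$,*

(a) $\Omega(x,x)=0$ *and* $\nabla_y\Omega(x,x)=0$;

(b) $\Omega(x,y)\ge\Omega(x,w)+\langle\nabla_y\Omega(x,w),y-w\rangle+\frac a2\|y-w\|^2$;

(c) $\langle\nabla_x\Omega(x,y)+\nabla_y\Omega(x,y),\,y-x\rangle\ge0$.

These conditions come from [1, Section 3 and Assumption 7.1]. Condition (b) is strong convexity in the second variable, with one modulus for all $x$, as in the proof of [1, Lemma 7.1]. A modulus depending on $x$ is covered by Proposition 6.1. For the sign in (c), see Remark 6.1.

## 3. Gap function formulation

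For $x,y\in S$, put

$$h(x,y)=\langle F(x),x-y\rangle-\Omega(x,y),\qquad g(x)=\max_{y\in S}h(x,y).$$

Since $h(x,\cdot)$ is continuous and strongly concave, it has a unique maximizer $Wx$ on $S$. Let
$$G(x,y)=-\nabla_yh(x,y)=F(x)+\nabla_y\Omega(x,y).$$
For a bounded set $B\subseteq S$, let $L_B>0$ be a Lipschitz constant of $G$ on $B\times B$ in each variable.

The optimality of $Wx$ and condition (b) say that, for all $x,y,w\in S$,

$$\langle G(x,Wx),y-Wx\rangle\ge0, \tag{2}$$

$$h(x,y)\le h(x,w)-\langle G(x,w),y-w\rangle-\tfrac a2\|y-w\|^2. \tag{3}$$

We have $h(x,x)=0$ and $G(x,x)=F(x)$. Taking $w=x$ and $y=Wx$ in (3) therefore gives

$$0\le g(x)\le\|F(x)\|\,\|Wx-x\|-\tfrac a2\|Wx-x\|^2. \tag{4}$$

Finally, (a) and the convexity of $\Omega(x,\cdot)$ give

$$\Omega(x,y)\le\langle G(x,y)-G(x,x),y-x\rangle\le L_B\|y-x\|^2,\quad\forall x,y\in B. \tag{5}$$

## 4. Properties of the gap function

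**Lemma 4.1 (Sliding inequality).** *If $x,y\in S$, $d=y-x$ and $0\le t<1$, then*
$$h(x+td,y)\le g(x)-\mu t(1-t)\|d\|^2.$$

*Proof.* Slide the pair $(x,\,y-td)$ to $(x+td,\,y)$ through the pairs $(x+sd,\;y-td+sd)$, $0\le s\le t$. Both points stay on the segment $[x,y]$, and the second minus the first is always $(1-t)d$. So by (c), the derivative $\langle\nabla_x\Omega+\nabla_y\Omega,d\rangle$ of $\Omega$ along this path is nonnegative, and
$$\Omega(x+td,y)\ge\Omega(x,y-td).$$
Strong monotonicity gives $\langle F(x+td),d\rangle\ge\langle F(x),d\rangle+\mu t\|d\|^2$. Hence
$$h(x+td,y)=-(1-t)\langle F(x+td),d\rangle-\Omega(x+td,y)\le h(x,y-td)-\mu t(1-t)\|d\|^2,$$
and $h(x,y-td)\le g(x)$. $\square$

We first take $y=Wx$, and add the usual completion of the square for a strongly concave function.

**Lemma 4.2.** *Let $B\subseteq S$ be a bounded convex set containing $x$ and $Wx$, and let $d=Wx-x$. For $0\le t<1$,*
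$$g(x)-g(x+td)\ge t\Big(\mu-\Big(\mu+\frac{L_B^2}{2a}\Big)t\Big)\|d\|^2.$$

*Proof.* Put $w=Wx$ and $z=x+td$, and let $y\in S$. By (2),
$$-\langle G(z,w),y-w\rangle\le\langle G(x,w)-G(z,w),y-w\rangle\le L_Bt\|d\|\,\|y-w\|.$$
So (3), applied at $z$, gives

$$h(z,y)\le h(z,w)+L_Bt\|d\|\,\|y-w\|-\tfrac a2\|y-w\|^2. \tag{6}$$

The last two terms sum to at most $L_B^2t^2\|d\|^2/(2a)$. Take the maximum over $y$, and bound $h(z,w)$ by Lemma 4.1. $\square$

Next we let $y$ be arbitrary. The result is a two-point form of the familiar error bound (cf. [3, 4] and [1, Theorem 4.2]), from whose proof we borrow the use of a test point on the segment. No solution appears in it.

**Lemma 4.3.** *Let $x,y\in S$, $0<s\le1$ and $z=y+s(x-y)$. If a bounded set $B\subseteq S$ contains $y$ and $z$, then*
$$g(x)+g(y)\ge s(\mu-2L_Bs)\|x-y\|^2.$$

*Proof.* Lemma 4.1 with $t=1-s$ gives $g(x)\ge h(z,y)+\mu s(1-s)\|x-y\|^2$, and by definition $g(y)\ge h(y,z)$. Add these inequalities, and note that by strong monotonicity and (5),
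$$h(z,y)+h(y,z)=\langle F(z)-F(y),z-y\rangle-\Omega(z,y)-\Omega(y,z)\ge(\mu-2L_B)s^2\|x-y\|^2.\qquad\square$$

## 5. The descent method and its convergence

The following is the method of [1, Section 7]. We omit its stopping test, which only truncates the sequence.

**Algorithm**

**Step 0:** Fix $x^0\in S$, $\beta,\gamma\in(0,1)$ and $\sigma>0$. Put $k=0$.

**Step 1:** Compute $d^k=Wx^k-x^k$.

**Step 2:** If $g(x^k+d^k)<\gamma g(x^k)$, take the full step $\alpha_k=1$. Otherwise let $\alpha_k$ be the first $t$ among $\beta,\beta^2,\dots$ for which

$$g(x^k)-g(x^k+td^k)\ge\sigma t\|d^k\|^2. \tag{7}$$

**Step 3:** Put $x^{k+1}=x^k+\alpha_kd^k$, replace $k$ by $k+1$, and go to Step 1.

**Theorem 5.1 (Global convergence).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\sigma<\mu$. Then (1) has exactly one solution $x^*$. For every $x^0\in S$, each line search terminates, the iterates lie in $S$, and $\|x^k-x^*\|\to0$.*

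*Proof.* (i) *The set $K=\{x\in S: g(x)\le g(x^0)\}$ is bounded.*

Let $U=\{z\in S:\|z-x^0\|\le1\}$. If $x\in K$ and $\rho=\|x-x^0\|\ge1$, then Lemma 4.3 with $y=x^0$ and $s=1/\rho$ gives $2g(x^0)\ge\mu\rho-2L_U$. Thus $K$ is bounded, and $\|F\|\le M$ on $K$ for some $M>0$.

(ii) *The iterates are well defined, and $g(x^k)\to0$.*

By (4), $\|Wx-x\|\le2M/a$ on $K$. So some bounded convex set $B\subseteq S$ contains $K$ and $W(K)$. If $x^k\in K$, Lemma 4.2 shows that (7) holds whenever
$$0<t\le\tau:=\frac{\mu-\sigma}{\mu+L_B^2/(2a)}.$$
Hence the line search terminates, with $\alpha_k\ge\beta\tau$. The new iterate lies on $[x^k,Wx^k]\subseteq S$, and $g$ does not increase. By induction, all iterates lie in $K$.

By (4), $\|d^k\|\ge g(x^k)/M$. The two cases of Step 2 therefore give
$$g(x^k)-g(x^{k+1})\ge\min\Big\{(1-\gamma)g(x^k),\ \frac{\sigma\beta\tau}{M^2}\,g(x^k)^2\Big\}.$$
The left side tends to $0$, because $g(x^k)$ is nonincreasing and nonnegative. So $g(x^k)\to0$.

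(iii) *The iterates converge to the only solution.*

Let $C$ be the convex hull of $K$, and fix $s\in(0,1]$ with $2L_Cs<\mu$. By Lemma 4.3,
$$s(\mu-2L_Cs)\|x^k-x^l\|^2\le g(x^k)+g(x^l).$$
Thus $\{x^k\}$ is Cauchy, and it has a limit $x^*\in S$. For every $y\in S$,
$$h(x^*,y)=\lim_k h(x^k,y)\le\lim_k g(x^k)=0=h(x^*,x^*).$$
So $Wx^*=x^*$, and (2) becomes (1). If $x'$ also solves (1), then $\mu\|x'-x^*\|^2\le\langle F(x')-F(x^*),x'-x^*\rangle\le0$, so $x'=x^*$. $\square$

## 6. Remarks on the hypotheses

The wording of [1, Section 3] could also be read as allowing the modulus of strong convexity to depend on $x$. The theorem remains true under that reading. Only step (ii) changes, and it is replaced by a standard argument on paths of finite length.

**Proposition 6.1.** *Theorem 5.1 still holds if $a$ in Assumption 2.2(b) is replaced by an arbitrary positive function $a(x)$.*

*Proof.* Lemmas 4.1 and 4.3, steps (i) and (iii), and the bound $g(x)\le M\|Wx-x\|$ on $K$ do not depend on the value of $a$. It remains to prove (ii).

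We first show that $W$ is continuous. Fix $x\in S$, $w=Wx$ and $\varepsilon\in(0,1]$. Let $B$ consist of the points of $S$ within distance $1$ of $x$ or of $w$. Suppose that $x'\in B$ and $\|Wx'-w\|\ge\varepsilon$, and let $y\in[w,Wx']$ have distance $\varepsilon$ from $w$. The concave function $h(x',\cdot)$ is nondecreasing from $w$ to its maximizer $Wx'$, so $\langle G(x',y),y-w\rangle\le0$. By strong convexity and (2), $\langle G(x,y),y-w\rangle\ge a(x)\varepsilon^2$. Subtraction gives $\|x'-x\|\ge a(x)\varepsilon/L_B$, which proves continuity at $x$.

Now suppose that $W\bar x\ne\bar x$. Take a new bounded convex set $B\subseteq S$ that contains $x$ and $Wx$ for all $x\in S$ near $\bar x$. Put $d=Wx-x$ and $z=x+td$, where $0<t<1$. Use (6) with $y=Wz$, drop its last term, and apply Lemma 4.1. This gives
$$g(x)-g(z)\ge t\|d\|\big(\mu(1-t)\|d\|-L_B\|Wz-Wx\|\big).$$
Since $W$ is continuous and $\sigma<\mu$, test (7) is passed for all $(x,t)$ close enough to $(\bar x,0)$. It is passed trivially when $d=0$. So every line search terminates, and the iterates lie in $K$.

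Suppose that $g(x^k)\ge\delta>0$ for all $k$. Then $\|d^k\|\ge\delta/M$, only finitely many steps are full, and (7) gives $\sum\alpha_k\|d^k\|^2<\infty$. Hence $\alpha_k\to0$ and $\sum\|x^{k+1}-x^k\|<\infty$. So $x^k$ converges to some $\bar x$ with $\|W\bar x-\bar x\|\ge\delta/M$. For large $k$, the earlier trial step $\alpha_k/\beta$ then passes (7), which contradicts the choice of $\alpha_k$. $\square$

**Remark 6.1.** Two signs are misprinted in [1], and both must be corrected.

*The Armijo rule.* Formula (25) of [1] has $-\sigma$ where (7) has $\sigma$. The inequality that its proof verifies, after its formula (36), is (7). With the printed sign the theorem is false. Take $S=\mathbb R$, $F(x)=4x$, $\Omega(x,y)=\frac12(x-y)^2$ and $\beta=\frac12$. Then $Wx=-3x$ and $g(x)=8x^2$. The full step is rejected and the printed rule accepts $t=\frac12$, so $x^k=(-1)^kx^0$.

*Condition (c).* Assumption 7.1 of [1] has $x-y$ where (c) has $y-x$. Its proof uses (c), to conclude that the second term of its formula (27) is nonpositive. With the printed sign, the line search (7) need not terminate. Take $S=[0,4]$, $F(x)=x-4$ and
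$$\Omega(x,y)=2e^{-x}(y-x)_+^2+(x-y)_+^2,\qquad r_+=\max\{r,0\}.$$
This $\Omega$ has a Lipschitz gradient and satisfies (a) and (b). It also satisfies the printed condition, since
$$(\nabla_x\Omega+\nabla_y\Omega)\cdot(x-y)=2e^{-x}(y-x)_+^3\ge0.$$
For $x^0=0$ we get $Wx^0=1$. On $[0,1]$ the gap function is $g(x)=(4-x)^2e^x/8$, which is strictly increasing, so no step is accepted.

The arguments of $\nabla_y\Omega$ are also interchanged in Step 1 of [1, Section 7]. Our $W$ is the map defined by formula (22) of that paper.

## 7. Conclusion

For a strongly monotone operator that is Lipschitz continuous on bounded sets, and a regularizer satisfying Assumption 2.2, the descent method converges strongly whenever $0<\sigma<\mu$. The proof rests on reading condition (c) as saying that $\Omega$ does not decrease when a pair of points slides forward along its own line. This gives both sufficient decrease and the Cauchy property, with no differential calculus for the gap function and no prior existence theorem for (1).
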